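# CAN A BETTER DAG MAKE A GFLOWNET SCALABLE? A SHARP SIZE–REGRET LAW FOR RANDOM LOG-LINEAR REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent regret analysis shows that a Generative Flow Network (GFlowNet) is learnable when its values are linear in $d$ known features. The DAG, the backward policy and the features are all chosen by the user, so one may hope that a low-dimensional reward always admits a good choice. We show that it does not, and we determine the loss to leading order. Our rewards are $R_\theta(x)=\exp\langle\theta,\psi(x)\rangle$ on $2^{40n}$ objects, where $\theta$ is uniform on the sphere $\|\theta\|^2=2n$ and the embeddings $\psi(x)$ are independent Gaussians of dimension $m=m_0(\varepsilon)n$. Consider designs with $d$ features per edge, at most $A$ actions per state, horizon $H$, and $dAH\le e^{\alpha n}$ for a fixed $\alpha\in(0,1]$. For linear or optimistic softmax policies, with high probability as $n\to\infty$, the best long-run trajectory-KL regret per episode is
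$$\big((1-\sqrt\alpha)^2\pm\varepsilon\big)\,n .$$
The lower bound holds simultaneously for every DAG, every feature map and every reward-independent backward policy, with no limit on the number of states or on norms. It persists when the backward policy is selected from $e^n$ candidates, and for ReLU policies when the number of units is included as a factor in the size. Selecting an object from a random block attains it. Thus a design of subexponential size does essentially no better than ignoring the reward, although unrestricted policies have total regret $O(mn)$.

## 1 INTRODUCTION

A GFlowNet samples an object $x$ with probability proportional to a reward $R(x)$ by walking through a directed acyclic graph (DAG) (Bengio et al., 2021). Once a backward policy is fixed, the reward defines a target law on trajectories, and learning becomes entropy-regularized control (Tiapkin et al., 2024). Anonymous (2026) measures performance by the cumulative KL divergence from this law. If all value functions produced by their optimistic algorithm are linear in $d$ known features, its regret after $K$ episodes is $O(dH^2\log K)$, with ranges and norms treated as constants. They propose $d$ as the measure of whether a GFlowNet is scalable.

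The dimension $d$ depends on the design as well as on the task. Suppose $\log R$ is linear in $m$ features. The DAG that picks an object in one step has $d=m$, and logarithmic regret is known for such one-step problems (Zhao et al., 2025; Pedramfar & Ravanbakhsh, 2026). That DAG has one action per object, however. With few actions per state, intermediate values are logarithms of partial sums of rewards, and linearity can be lost. The designer can try to restore it by clustering objects, adding states, merging paths, or tuning the backward policy. This suggests a strengthening of the regret theorem: *does every low-dimensional reward family admit a small design with small regret?*

Existing results on expressiveness do not settle this question. Silva et al. (2025) identify limits of graph-network policies, and da Silva et al. (2026) show that enlarging the state makes linear policies more expressive. The convergence bounds of Hu et al. (2026) contain an irreducible term caused by the parameterization. Outside GFlowNets, there are rank obstructions for one softmax layer (Yang et al., 2018), limits for tree-structured decoders (Hou et al., 2026), and limits for autoregressive models under complexity assumptions (Lin et al., 2021). None of these bounds the error of the best design among all DAGs and backward policies.

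We answer the question negatively for the softmax over random embeddings. In this family the uniform sampler has average KL error about $n$. Theorem 3.1 shows that, for the policy classes of Section 2.2, every design with $dAH\le e^{\alpha n}$ has average error at least $((1-\sqrt\alpha)^2-\varepsilon)n$. This requires $m\ge m_0(\varepsilon)n$, and it holds even if the learner is told the reward. Theorem 4.1 attains the bound, with either the branching or the horizon carrying nearly the whole size budget. For $m=\Theta(n)$ it follows that the representation assumption of Anonymous (2026) requires $dAH\ge e^{\Omega(m)}$, however the GFlowNet is built.

The main difficulty is that a design can have arbitrarily many states, each with its own real-valued features. It can store every embedding, and a union bound over designs is unavailable. We instead count what can happen along a limited number of trajectories. This combines sign-pattern counting (Warren, 1968; Alon et al., 1985; Goldberg & Jerrum, 1995) with the idea behind cell sampling (Panigrahy et al., 2010). The resulting tension resembles that in communication bounds for near-neighbor search (Andoni et al., 2006): a successful trajectory must either inspect many objects or reveal much about the reward. Trajectory KL charges for the information revealed.

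The upper bound is the classical extreme-value calculation for the random energy model (Derrida, 1981). Its endpoint $e^n$ is the sample size needed for importance sampling (Chatterjee & Diaconis, 2018). Our contribution is the converse, which shows that no DAG improves on this simple procedure at leading order.

## 2 PRELIMINARIES

Logarithms are natural. Asymptotic notation refers to $n\to\infty$ with $\alpha$ and $\varepsilon$ fixed.

### 2.1 Reward family, DAG, and target distribution

Let $N=2^{40n}$, so that $e^{27n}\le N\le e^{28n}$, and let $\mathcal X=[N]$. Draw independent embeddings $\psi(x)\sim\mathcal N(0,I_m)$. They are known to the designer and the learner. The unknown parameter $\theta$ has the uniform law $\mu$ on the sphere $\|\theta\|_2^2=2n$ in $\mathbb R^m$. Put
$$R_\theta(x)=\exp\langle\theta,\psi(x)\rangle,\qquad Z_\theta=\sum_xR_\theta(x).$$
For fixed $\theta$, the log-rewards are independent $\mathcal N(0,2n)$ variables, so $\mathbb E_\psi Z_\theta=Ne^n$.

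We use finite graded DAGs with layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\mathcal X$. Every state lies on a complete trajectory $\tau=(s_0,\dots,s_H=x)$. A backward policy $\overleftarrow\pi$ defines the target
$$P^\star_{\theta,\overleftarrow\pi}(\tau)=\frac{R_\theta(x)}{Z_\theta}\prod_{h=0}^{H-1}\overleftarrow\pi(s_h\mid s_{h+1}).$$

### 2.2 Designs, policies, and regret

**Definition 2.1 (Design).** A design $\mathfrak D$ consists of:

- a graded DAG with horizon $H$ and at most $A$ children per state;
- a list of at most $e^n$ backward policies;
- edge data $\xi(s,s')=(\rho(s,s'),\phi(s,s'))\in\mathbb R\times\mathbb R^d$, with $d\ge1$;
- one of the two heads $\Gamma$ defined below.

The design may depend arbitrarily on $\psi$, but not on $\theta$. Its forward policies are
$$\pi^w_h(s'\mid s)\propto\exp\Gamma(\xi(s,s'),w_h),\qquad w=(w_0,\dots,w_{H-1}).$$

The *optimistic head* has parameters $w_h=(v,G,\ell,u)\in\mathbb R^d\times\mathbb R^{d\times d}\times\mathbb R^2$ and value
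$$\Gamma(\xi,w_h)=\min\big\{u,\max\{\ell,\ \rho+\phi^\top v+\|G\phi\|_2\}\big\}.$$
With $\rho=\log\overleftarrow\pi$, it contains every policy played by Algorithm 1 of Anonymous (2026).

The *network head* has $U\ge1$ ReLU units. Each unit receives an affine function of $\xi$ and of the earlier units. The output is an affine function of $\xi$ and of all units, and $w_h$ collects all coefficients. This head contains the linear score $\rho+\phi^\top v$.

Setting $U=1$ for the optimistic and linear cases, we define
$$\operatorname{size}(\mathfrak D)=dAHU .$$
Neither the number of states nor any norm enters the size.

In episode $k$, a learner using $\mathfrak D$ selects parameters $w^k$ and a backward policy $\overleftarrow\pi^k$ from the list. Its regret, and the approximation error of the design, are
$$\mathrm{Reg}(K)=\sum_{k=1}^KD_{\rm KL}\big(P_{\pi^{w^k}}\,\|\,P^\star_{\theta,\overleftarrow\pi^k}\big),\qquad
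\mathrm{err}_{\mathfrak D}(\theta)=\inf_{w,\overleftarrow\pi}D_{\rm KL}\big(P_{\pi^w}\,\|\,P^\star_{\theta,\overleftarrow\pi}\big).$$
A list of length one gives the regret of Anonymous (2026). Expected regret is taken over $\theta\sim\mu$ and the run of the learner, with $\psi$ fixed.

## 3 LOWER BOUND OVER ALL DESIGNS

The lower bound concerns approximation error. It therefore applies under any feedback, including exact rewards, oracle trajectories, and knowledge of $\theta$.

**Theorem 3.1 (Regret lower bound).** *For every $\varepsilon\in(0,1)$ there is an integer $m_0=O(\varepsilon^{-8})$ with the following property. Fix $\alpha\in(0,1]$ and let $m_0n\le m\le n^2$. With probability $1-o(1)$ over $\psi$, every design of size at most $e^{\alpha n}$ satisfies*
$$\mathbb E_{\theta\sim\mu}\,\mathrm{err}_{\mathfrak D}(\theta)\ge\big((1-\sqrt\alpha)^2-\varepsilon\big)n. \tag{1}$$
*Hence every learner using such a design has $\mathbb E\,\mathrm{Reg}(K)\ge((1-\sqrt\alpha)^2-\varepsilon)\,nK$ for all $K$.*

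The proof is in Appendix A. Taking $\alpha$ small shows that designs of size $e^{o(n)}$ have average error at least $(1-2\varepsilon)n$. For comparison, uniform sampling has average error at most $n+\log n$, by (8) below.

We next apply the theorem to the linear Bellman representation assumption of Anonymous (2026, Assumption 4.1). It requires that each value function generated by their algorithm be linear in features of norm at most one, with coefficient norm at most $c_L\sqrt d$. Under it and their boundedness Assumption 2.1, their Theorem 4.2 bounds the expected regret by $c_LHd\sqrt{8K\log(1+K/d)}$.

**Corollary 3.2 (Size of a linear Bellman representation).** *Let $\varepsilon<1/4$ and $m=m_0(\varepsilon)n$. The following holds with probability $1-o(1)$ over $\psi$. If a DAG, a backward policy and a feature map satisfy those two assumptions for every $\theta$ and all episodes, then*
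$$dAH\ge e^{(1-4\sqrt\varepsilon)n}.$$

*Proof.* The cited bound is sublinear in $K$, so the optimistic head has $\mathrm{err}_{\mathfrak D}(\theta)=0$ for every $\theta$. For $\alpha=(1-2\sqrt\varepsilon)^2\ge1-4\sqrt\varepsilon$, the right side of (1) is positive. ∎

### 3.1 Proof sketch

Restrict $\theta$ to exponentially many nearly orthogonal vectors, and follow the posterior of $\theta$ given the trajectory so far. Call an object *aligned* with a posterior if its log-reward is large with unexpectedly high posterior probability.

A Gaussian embedding is very unlikely to be aligned with a fixed diffuse posterior. A design can arrange alignment, but it must spend parameters to do so. Counting shows that, outside one small exceptional set, each trajectory encounters fewer than $n\cdot\operatorname{size}(\mathfrak D)$ aligned objects.

We examine each such object one step before it can first become aligned. At that point its log-reward still obeys the Gaussian tail bound. As long as the posterior stays diffuse, the policy therefore does about as well as the best of $e^{\alpha n}$ random objects, whose log-reward is about $2\sqrt\alpha\,n$.

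Finally, the posterior can concentrate only if the trajectory reveals much about $\theta$. The backward policy carries little information about $\theta$, so such a trajectory already incurs a loss of about $n$.

## 4 UPPER BOUND UNDER BLOCK SELECTION

Let $B$ be the largest power of two not exceeding $e^{\alpha n}/n^4$, and split $\mathcal X$ into consecutive blocks of size $B$. Both designs below are trees with linear scores and $\rho=0$. They begin with a binary tree with zero features, which selects a uniform block $\{x_1,\dots,x_B\}$.

- The *wide design* offers the $B$ objects in one step, with features $\psi(x_j)$.
- The *long design* inspects $x_1,\dots,x_{B-1}$ in order. Accepting $x_j$ has feature $(\psi(x_j),1)$, and continuing has feature $0$. If nothing is accepted, it outputs $x_B$. Single-child states pad all paths to equal length.

The wide design has $d=m$, $A=B$ and $H\le40n+1$. The long design has $d=m+1$, $A=2$ and $H\le40n+B$. If $m\le n^2$, both have size at most $e^{\alpha n}$ for large $n$.

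**Theorem 4.1 (Matching upper bound).** *Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$, and let $m\le n^2$. With probability $1-o(1)$ over $\psi$, each of these designs admits a learner that observes the exact rewards of its samples and satisfies, for all $K$,*
$$\mathbb E\,\mathrm{Reg}(K)\le\big((1-\sqrt\alpha)^2+\varepsilon\big)nK+6mn .$$

The linear term comes entirely from the policy class, as the next statement shows.

**Proposition 4.2 (Unrestricted policies).** *Let $m\le n^2$. With probability $1-o(1)$ over $\psi$, on every DAG with any fixed backward policy, a learner with exact rewards and arbitrary Markov policies achieves $\mathbb E\,\mathrm{Reg}(K)\le4mn$ for all $K$.*

Both proofs are in Appendix B. For $m=m_0n$, the family can be identified from $m$ rewards, while every linear Bellman representation of it has size exponential in $m$.

**Remark 4.3 (Some limit on the list is necessary).** Let $m\ge n$, so that $\max_x\|\psi(x)\|=O(\sqrt m)$ with high probability. Take a binary tree of depth $O(m\log m)$ whose leaves index a $(1/m)$-net of the sphere, and give its edges features $\pm1$. Below each net point, attach a binary tree that samples the corresponding target exactly through the offsets $\rho$. Identify the leaves of these trees with $\mathcal X$.

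Large weights route the walk to the net point nearest $\theta$, giving terminal KL $O(m^{-1/2})$. If the backward policy is the time reversal of this walk, trajectory KL equals terminal KL. Thus (1) can fail for lists of length $e^{O(m\log m)}$, and for terminal KL on general DAGs. On trees the two divergences coincide, so there (1) also bounds terminal KL.

## 5 CONCLUSION

For random log-linear rewards of sufficiently large dimension, the best design of size $e^{\alpha n}$ has long-run regret $((1-\sqrt\alpha)^2\pm\varepsilon)n$ per episode. The regret guarantees of Anonymous (2026) therefore cannot be extended from low-dimensional values to low-dimensional rewards by choosing a polynomial-size DAG-and-feature design or a better backward policy.

Three questions remain. Our embeddings are random, and we give no explicit hard family. We attain the bound through large branching or a long horizon, and we do not know whether large $d$ alone attains it with linear scores. We also do not know the list length, between $e^n$ and $e^{O(m\log m)}$, at which reward-dependent backward policies begin to help.

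## A LOWER BOUND OVER ALL DESIGNS

We use three standard facts.

- **(F1)** If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $\gamma\in(0,1)$, then $\Pr(u_1\ge\gamma)\le e^{-m\gamma^2/2}$ (Ball, 1997, Lemma 2.2).
- **(F2)** If $z$ is standard Gaussian and $f$ is $\Lambda$-Lipschitz, then $\Pr(f(z)\ge\mathbb Ef+u)\le e^{-u^2/(2\Lambda^2)}$ for $u>0$ (Boucheron et al., 2013, Theorem 5.6).
- **(F3)** Any $k$ real polynomials of degree at most $D$ in $v\ge2$ variables realize at most $(50Dk)^v$ sign vectors in $\{-,0,+\}^k$. This follows from Matoušek (2002, Theorem 6.2.1) when $k\ge v$, and it is trivial otherwise.

Throughout this appendix, $n$ is sufficiently large and
$$\delta=\frac{\varepsilon^2}{36},\quad\gamma=\frac{\delta^2}{240},\quad m_0=\Big\lceil\frac{60}{\gamma^2}\Big\rceil,\quad\beta=\alpha+\delta\le2,\quad\eta=e^{-\beta n},\quad t=(2\sqrt\beta+\delta)n .$$

### A.1 Test rewards and aligned objects

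Draw $\theta_1,\dots,\theta_M$ independently from $\mu$ and independently of $\psi$, where $M=\lceil e^{13n}\rceil$. By (F1), with probability at least $1-M^2e^{-30n}=1-o(1)$,
$$\langle\theta_i,\theta_{i'}\rangle\le2n\gamma\qquad\text{for all }i\ne i'. \tag{2}$$
We fix such vectors until the last paragraph of A.5, and write $y_i(x)=\langle\theta_i,\psi(x)\rangle$.

A measure $\nu$ on $[M]$ is *diffuse* if its total mass is at most one and $\nu(i)\le e^{-3n}$ for all $i$. An object $x$ is *aligned* with $\nu$ if
$$\nu\{i:y_i(x)\ge t\}>\eta .$$

**Lemma A.1 (Alignment is rare).** *For a fixed diffuse $\nu$ and a fixed object $x$, the probability over $\psi(x)$ that $x$ is aligned with $\nu$ is at most $e^{-30n}$.*

*Proof.* Let $\Omega$ be the set of probability vectors $\omega$ on $[M]$ with $\omega\le\nu/\eta$. If $x$ is aligned, the normalized restriction of $\nu$ to $\{i:y_i(x)\ge t\}$ belongs to $\Omega$. So we may assume $\Omega\ne\emptyset$, and alignment implies $f(\psi(x))\ge t$, where
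$$f(z)=\max_{\omega\in\Omega}\sum_i\omega_i\langle\theta_i,z\rangle .$$

For $\kappa>0$, convexity gives $e^{\kappa f(z)}\le\eta^{-1}\sum_i\nu(i)e^{\kappa\langle\theta_i,z\rangle}$. Taking expectations and applying Jensen's inequality yields $\kappa\,\mathbb Ef\le\beta n+\kappa^2n$. The choice $\kappa=\sqrt\beta$ gives $\mathbb Ef\le2\sqrt\beta\,n$.

Every $\omega\in\Omega$ has $\max_i\omega_i\le e^{-3n}/\eta\le e^{-n}\le\gamma$. By (2),
$$\Big\|\sum_i\omega_i\theta_i\Big\|^2\le2n\big(\max_i\omega_i+\gamma\big)\le4n\gamma .$$
Hence $f$ is $\sqrt{4n\gamma}$-Lipschitz, and (F2) gives $\Pr(f\ge t)\le e^{-\delta^2n/(8\gamma)}=e^{-30n}$. ∎

With probability $1-o(1)$, the embeddings have the following three properties.

- **(P1)** No object is aligned with the uniform distribution on $[M]$. This follows from Lemma A.1 and $Ne^{-30n}=o(1)$.
- **(P2)** $Z_{\theta_i}/N\ge e^{n-1}$ for all $i$. Indeed, $Z_{\theta_i}/N$ has mean $e^n$ and variance at most $e^{4n}/N$. Chebyshev's inequality bounds the total failure probability by $O(Me^{2n}/N)$.
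- **(P3)** $\frac1{MN}\sum_{i,x}e^{\kappa y_i(x)}\le e^{(\kappa^2+\delta)n}$ for $\kappa\in\{\sqrt\alpha,2\}$. This is Markov's inequality.

### A.2 Rounded policies

Consider a design of size $S\le e^n$ and arbitrary parameters $w^{(1)},\dots,w^{(M)}$. Let $Q_i$ be the trajectory law of $\pi^{w^{(i)}}$.

Suppose the children of a state have scores $g_a$, with maximum $g^*$. Define the rounded scores
$$\tilde g_a=\max\big\{-n,\ \lceil H(g_a-g^*)\rceil/H\big\}.$$
Let $\widetilde Q_i$ be the trajectory law obtained by taking the softmax of the rounded scores at every state. We have $\tilde g_a\ge g_a-g^*$. Moreover, $Ae^{-n}\le1/H$ and $\sum_ae^{g_a-g^*}\ge1$, so
$$\sum_ae^{\tilde g_a}\le\Big(e^{1/H}+\frac1H\Big)\sum_ae^{g_a-g^*}\le e^{2/H}\sum_ae^{g_a-g^*}.$$
Multiplying along a trajectory gives
$$Q_i(\tau)\le e^2\,\widetilde Q_i(\tau). \tag{3}$$
The rounded scores are determined by the comparisons
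$$g_a-g_b\le k/H,\qquad a,b\text{ children of the state},\quad k\in\{-nH,\dots,0\}. \tag{4}$$

**Lemma A.2 (Complexity of a comparison).** *Each head has at most $p=\lceil8e^{2n}\rceil$ parameters. There is an absolute constant $c$ such that, for every real $z$, the truth of $\Gamma(\xi,w)-\Gamma(\xi',w)\le z$ is determined by the signs of at most $2^{cU}$ polynomials of degree at most $cU$ in $(\xi,\xi',w)$.*

*Proof.* The optimistic head has $d^2+d+2$ parameters, and the network head has at most $(U+1)(d+U+2)$. Both counts are at most $8(dU)^2$.

For the optimistic head, the comparison is one fixed semialgebraic condition on the seven quantities
$$\rho+\phi^\top v,\quad\|G\phi\|^2,\quad\rho'+\phi'^\top v,\quad\|G\phi'\|^2,\quad\ell,\quad u,\quad z.$$
Each has degree at most four. Eliminating the two square roots by the Tarski–Seidenberg theorem gives a bounded number of polynomials of bounded degree.

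For the network head, fixing which units are active makes every preactivation and the output a polynomial of degree at most $U+2$. List the preactivations for both inputs under all $2^U$ activation patterns. Also list the output difference minus $z$ under all $4^U$ pairs of patterns. The signs of the preactivations identify the actual patterns one unit at a time. The sign of the corresponding output difference then decides the comparison. ∎

### A.3 Each trajectory encounters few aligned objects

Put $\overline Q=\frac1M\sum_i\widetilde Q_i$. For a prefix $\sigma=(s_0,\dots,s_h)$, define the posterior and its diffuse part by
$$p_\sigma(i)=\frac{\widetilde Q_i(\sigma)}{M\overline Q(\sigma)},\qquad\nu_\sigma(i)=p_\sigma(i)\,\mathbf 1\{p_\sigma(i)\le e^{-3n}\}.$$
Write $\sigma_0,\dots,\sigma_H$ for the prefixes of a trajectory $\tau$. Together, $\sigma_0,\dots,\sigma_{H-1}$ have at most $AH$ one-step extensions. Let $F(\tau)$ be the set of objects aligned with $\nu_{\sigma'}$ for at least one of these extensions $\sigma'$.

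**Lemma A.3 (A common exceptional set).** *With probability $1-o(1)$ over $\psi$, the following holds for every design of size $S\le e^n$ and all parameters $w^{(1)},\dots,w^{(M)}$. There is a set $E\subseteq\mathcal X$ with $|E|\le e^{18n}$ such that*
$$|F(\tau)\setminus E|<nS\qquad\text{for every trajectory }\tau .$$

*Proof.* Let $r=\lceil e^{16n}\rceil$ and start with $E=\emptyset$. While some $\tau$ has $|F(\tau)\setminus E|\ge nS$, add exactly $nS$ of those objects to $E$. If this stops in fewer than $r$ rounds, then $|E|\le rnS\le e^{18n}$ and the conclusion holds. Otherwise there are trajectories $\tau^1,\dots,\tau^r$ and disjoint sets
$$D_j\subseteq F(\tau^j),\qquad|D_j|=nS\qquad(j\le r). \tag{5}$$
We show that, with high probability, (5) occurs for no design and no parameters.

*Counting records.* Fix $d,A,H,U$ and the type of head, and order the children of each state. The *record* of $\tau^1,\dots,\tau^r$ lists, for every $j\le r$ and $h<H$:

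- the number of children of the state $s_h^j$;
- the index of the child $s_{h+1}^j$;
- the rounded scores at $s_h^j$ under each of the $M$ policies.

The record determines every measure $\nu_{\sigma'}$ used to define $F(\tau^1),\dots,F(\tau^r)$.

The first two items have at most $A^{2rH}$ possible values in total. For the third, treat the edge data at each position $(j,h,\text{child index})$ and all the parameters $w_h^{(i)}$ as free real variables. This ignores coincidences between states, which can only increase the count. Since $Mp\le r$, the number of variables is at most
$$rHA(d+1)+MHp\le3r\,dAH .$$
The number of comparisons (4) is at most $rHA^2M(nH+1)=e^{O(n)}$. By Lemma A.2 and (F3), all records lie in a set that does not depend on $\psi$ and has cardinality at most
$$A^{2rH}\exp\big(O(r\,dAH\,(n+U))\big)\le e^{C\,rnS},$$
where $C$ is an absolute constant.

*The probability for one record.* Fix a record and disjoint sets $D_1,\dots,D_r$ of size $nS$. For (5) to hold, each object of $D_j$ must be aligned with one of at most $AH\le e^n$ fixed diffuse measures. By Lemma A.1, this has probability at most $e^{-29n}$, independently across objects. There are at most $N^{rnS}\le e^{28n\cdot rnS}$ choices of the sets.

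The union bound over records and sets is therefore at most
$$e^{(C-n)\,rnS}\le e^{-r}.$$
Summing over the at most $2e^{4n}$ choices of $d,A,H,U$ and head type completes the proof. ∎

From now on, $\psi$ satisfies (P1)–(P3) and lies outside the union of bad events in this proof.

### A.4 The log-reward under a diffuse posterior

Let $S\le e^{\alpha n}$. Under $\widetilde{\mathbb P}$, draw $i$ uniformly from $[M]$ and then $\tau\sim\widetilde Q_i$. Write $x$ for the endpoint of $\tau$ and $Y=y_i(x)$. Define the event
$$\mathcal B=\big\{x\notin E\ \text{ and }\ p_{\sigma_h}(i)\le e^{-3n}\text{ for all }0\le h\le H\big\}.$$

**Lemma A.4 (No gain beyond the size).** $\widetilde{\mathbb P}(\mathcal B,\ Y\ge t)\le ne^{-\delta n}$.

*Proof.* We attach a set of candidates $C(\sigma)$ to each prefix. If $\sigma$ has length less than $H$, then $C(\sigma)$ consists of the objects outside $E$ that are

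- aligned with $\nu_{\sigma'}$ for some one-step extension $\sigma'$ of $\sigma$, and
- not aligned with $\nu_{\sigma'}$ for any one-step extension $\sigma'$ of a proper prefix of $\sigma$.

For a complete trajectory $\tau$ ending at $x$, let $C(\tau)=\{x\}$ if $x\notin F(\tau)$, and let $C(\tau)=\emptyset$ otherwise.

Along any trajectory, $C(\sigma_0),\dots,C(\sigma_{H-1})$ partition $F(\tau)\setminus E$. Therefore $\sum_{h=0}^H|C(\sigma_h)|\le nS$, and an endpoint outside $E$ lies in some $C(\sigma_h)$.

No object of $C(\sigma)$ is aligned with $\nu_\sigma$. At the root this is (P1). Every other $\sigma$ is a one-step extension of one of its proper prefixes, so the claim follows from the definition of $C(\sigma)$.

The pair $(i,\sigma)$ has probability $\overline Q(\sigma)p_\sigma(i)$. Summing over prefixes of all lengths gives
$$\widetilde{\mathbb P}(\mathcal B,\ Y\ge t)\le\sum_\sigma\overline Q(\sigma)\sum_{x'\in C(\sigma)}\nu_\sigma\{i:y_i(x')\ge t\}\le\eta\;\mathbb E_{\overline Q}\sum_{h=0}^H|C(\sigma_h)|\le\eta\,nS .$$
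Finally, $\eta S\le e^{-\delta n}$. ∎

### A.5 Proof of Theorem 3.1

Choose any backward policy $\overleftarrow\pi_i$ from the list for each $i$. Let $q_i$ be the trajectory law obtained by drawing $x$ uniformly and running $\overleftarrow\pi_i$. Let $q$ be the average of the corresponding laws over the whole list. Then $q_i\le e^nq$, and the endpoint is uniform under $q$.

Under $\mathbb P$, draw $i$ uniformly and then $\tau\sim Q_i$. Define
$$J=\log\frac{Q_i(\tau)}{q_i(\tau)},\qquad\Delta=\log\frac{Q_i(\tau)}{P^\star_{\theta_i,\overleftarrow\pi_i}(\tau)}=J-Y+\log\frac{Z_{\theta_i}}N .$$
The mean of $\Delta$ is the average KL error over the $M$ rewards. We may assume that $J$ is finite, since otherwise this error is infinite. All $o(1)$ terms below are uniform over designs and parameters.

*Step 1: a small likelihood ratio forces a small log-reward.* Let
$$\mathcal A=\{\widetilde Q_i(\tau)\le e^{6n}q(\tau)\}.$$
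Markov's inequality gives $\mathbb P(\widetilde Q_i(\tau)>e^nQ_i(\tau))\le e^{-n}$. Together with $q_i\le e^nq$, this yields $\mathbb P(J\le4n,\ \mathcal A^c)\le e^{-n}$.

We next bound $\widetilde{\mathbb P}(\mathcal A\setminus\mathcal B)$. First,
$$\widetilde{\mathbb P}(\mathcal A,\ x\in E)\le e^{6n}|E|/N\le e^{-3n}.$$
Second, each prefix $\sigma$ has at most $e^{3n}$ indices $i$ with $p_\sigma(i)>e^{-3n}$. A given pair $(i,\sigma)$ occurs together with $\mathcal A$ with $\widetilde{\mathbb P}$-probability at most $e^{6n}q(\sigma)/M$. Summing over these pairs gives at most $(H+1)e^{9n}/M\le2e^{-3n}$.

Thus $\widetilde{\mathbb P}(\mathcal A\setminus\mathcal B)\le3e^{-3n}$. By (3) and Lemma A.4,
$$\mathbb P(J\le4n,\ Y\ge t)\le e^{-n}+e^2\big(3e^{-3n}+ne^{-\delta n}\big)=o(1). \tag{6}$$

*Step 2: a large log-reward requires a large likelihood ratio.* By (P3), for $\kappa\in\{\sqrt\alpha,2\}$,
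$$\mathbb E_{\mathbb P}\,e^{\kappa Y-J}=\frac1{MN}\sum_{i,x}e^{\kappa y_i(x)}\le e^{(\kappa^2+\delta)n}.$$
Hence, with probability at least $1-2e^{-\delta n}$,
$$J\ge\kappa Y-(\kappa^2+2\delta)n\qquad\text{for both values of }\kappa. \tag{7}$$

*Step 3: combining the bounds.* Suppose that (7) holds and the event in (6) does not. By (P2), $\Delta\ge J-Y+n-1$.

If $J>4n$, then (7) with $\kappa=2$ gives $Y\le J/2+(2+\delta)n$. It follows that $\Delta\ge(1-\delta)n-1$.

If $J\le4n$, then $Y<t\le(2\sqrt\alpha+3\sqrt\delta)n$. Now (7) with $\kappa=\sqrt\alpha$ gives
$$\Delta\ge(1-\alpha-2\delta)n-(1-\sqrt\alpha)Y-1\ge\big((1-\sqrt\alpha)^2-5\sqrt\delta\big)n-1 .$$

The last bound therefore holds in both cases, and so with probability $1-o(1)$. The negative part of $\Delta$ has mean at most $\mathbb E_{\mathbb P}e^{-\Delta}\le1$. Taking the infimum over parameters and backward policies, separately for each $i$, we obtain
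$$\frac1M\sum_{i=1}^M\mathrm{err}_{\mathfrak D}(\theta_i)\ge\Big((1-\sqrt\alpha)^2-\frac{5\varepsilon}6-o(1)\Big)n$$
for all designs of size at most $e^{\alpha n}$.

*Step 4: returning to the sphere.* This inequality holds on an event of joint probability $1-\zeta_n$ over $(\psi,\theta_1,\dots,\theta_M)$, where $\zeta_n\to0$. By Markov's inequality, outside a set of $\psi$ of probability at most $\sqrt{\zeta_n}$, that event has conditional probability at least $1-\sqrt{\zeta_n}$. Fix such a $\psi$ and any design of size at most $e^{\alpha n}$. The function $\mathrm{err}_{\mathfrak D}$ is nonnegative, and it is measurable because it is upper semicontinuous. Averaging the last display over the independent draws $\theta_i\sim\mu$ proves (1).

Each episode contributes at least $\mathrm{err}_{\mathfrak D}(\theta)$ to the regret, which gives the second assertion. ∎

## B UPPER BOUNDS

Since $\mathbb E_\psi\mathbb E_\theta Z_\theta/N=e^n$, Jensen's and Markov's inequalities show that, with probability at least $1-1/n$,
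$$\mathbb E_\theta\log(Z_\theta/N)\le n+\log n. \tag{8}$$
Almost surely, any $m$ distinct embeddings are linearly independent. The exact rewards of any $m$ distinct objects then determine $\theta$.

### B.1 Proof of Theorem 4.1

Both designs are trees and select a uniform block. The terminal law $Q$ of any of their linear-score policies therefore has entropy at least $\log(N/B)$. Consequently,
$$D_{\rm KL}(Q\,\|\,P_\theta^\star)\le\log B-\mathbb E_Q\langle\theta,\psi(x)\rangle+\log(Z_\theta/N). \tag{9}$$

*The policy for known $\theta$.* Let $t_0=(2\sqrt\alpha-\varepsilon')n$, where $\varepsilon'=\min\{\varepsilon/2,\sqrt\alpha\}$. Use the weights $\lambda\theta$ in the wide design and $\lambda(\theta,-t_0)$ in the long design. As $\lambda\to\infty$, the wide design selects the best object of the block. The long design selects the first object with log-reward above $t_0$, or $x_B$ if there is none. Ties have probability zero.

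Let $Y_b(\theta)$ be the log-reward selected in block $b$ in this limit. For fixed $\theta$, each log-reward exceeds $t_0$ with probability
$$\exp\big(-(\sqrt\alpha-\varepsilon'/2)^2n-O(\log n)\big).$$
Since $\log B=\alpha n-O(\log n)$, a block contains such an object with probability $1-o(1)$. In that case $Y_b\ge t_0$, and otherwise $Y_b\ge\langle\theta,\psi(x_B)\rangle$. Hence $\mathbb E_\psi Y_b\ge t_0-o(n)$.

The variables $\mathbb E_\theta Y_b(\theta)$ are independent across the $N/B$ blocks, and each has second moment at most $2nB$. Their average has variance at most $2nB^2/N=o(1)$. It is therefore at least $t_0-o(n)$ with probability $1-o(1)$. For such $\psi$, dominated convergence gives a finite $\lambda$ that loses at most $1$ in this average. By (8) and (9), the resulting policy has $\mu$-average error at most
$$\alpha n-t_0+n+o(n)\le\big((1-\sqrt\alpha)^2+\varepsilon\big)n .$$

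*Learning $\theta$.* The learner uses zero weights until it has seen $m$ distinct objects. It then solves for $\theta$ and plays the policy above.

Each initial episode produces a new object with probability at least $1-mB/N\ge1/2$. The number of initial episodes thus has mean at most $2m$, and it is independent of $\theta$. Since $\mathbb E_\mu\theta=0$, (8) and (9) bound the average cost of each by $3n$. Their total expected cost is at most $6mn$. ∎

### B.2 Proof of Proposition 4.2

Drawing $x$ uniformly and running the backward policy defines a Markov chain. Its time reversal is a Markov forward policy. By (8) and $\mathbb E_\mu\theta=0$, this policy has average error at most $n+\log n\le2n$.

Play it until $m$ distinct objects have appeared. This takes at most $2m$ episodes in expectation, independently of $\theta$. Then solve for $\theta$ and play the exact target policy, which incurs no further regret. ∎
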